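# Minimax Regret for Reward-oriented Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In reward-oriented causal representation learning (CRL), a learner intervenes on $n$ latent variables that follow a linear causal model, sees them through an unknown linear map into $\mathbb R^d$, and seeks to maximize a linear reward. Yan, Acartürk and Tajer proved a regret bound of $\tilde O(d^{1/3}n^{1/3}u^{2/3}T^{2/3}+u\sqrt T)$, where $u$ depends on the causal graph. This paper improves the bound to $\tilde O(nu\sqrt T)$ with an algorithm that never estimates the latent variables. The same algorithm attains two minimax rates without any identifiability assumption. If the graph is unknown and the noiseless reward is bounded by $r$, the minimax regret is $\tilde\Theta(n^{3/2}r\sqrt T)$. Over known graphs with at most $p$ causal paths, it is $\tilde\Theta(np\sqrt T)$. When the latent noises may be confounded, the second rate is tight for every individual graph. Neither rate depends on $d$.

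## 1 Introduction

Suppose that a few causally related variables drive a system, and that we can intervene on them but observe only an unknown mixture of their values. CRL aims to recover these variables and their graph. This paper studies the cost of finding the best intervention in such a system.

**CRL literature.** Linear latent models are identifiable from interventions under non-degeneracy conditions [2, 3], and finite-sample guarantees appear in [4, 5]. These guarantees concern recovery. They depend on separation constants such as eigenvalue gaps or minimum edge strengths.

**Reward-oriented CRL.** Yan, Acartürk and Tajer [1] introduced the regret formulation. Their algorithm estimates the latent variables from single-node interventions and passes the estimates to a robust causal bandit routine. Keeping these estimates accurate requires continued forced exploration, which produces the $T^{2/3}$ term. Treating the interventions as unrelated arms [6] gives $\sqrt T$ regret, but with a factor $2^{n/2}$. We know of no later improvement on [1].

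Table 1: Leading terms of the regret. The parameters $r,p,q,u$ are defined in Section 2.

| Setting | Upper bound | Lower bound for all algorithms |
|---|---|---|
| Identifiable model [1] | $\tilde O(d^{1/3}n^{1/3}u^{2/3}T^{2/3})$ | $\Omega(p\sqrt T)$ |
| Same setting, this paper | $\tilde O(nu\sqrt T)$ | |
| Unknown graph, no identifiability | $\tilde O(n^{3/2}r\sqrt T)$ | $\tilde\Omega(n^{3/2}r\sqrt T)$ |
| Known graph, no identifiability | $\tilde O(np\sqrt T)$ | $\Omega(nq\sqrt T)$ for every graph; $\Omega(np\sqrt T)$ for the worst |
| Known graph, confounded noise | $\tilde O(np\sqrt T)$ | $\Omega(np\sqrt T)$ for every graph |

**Connection to causal bandits.** Linear causal bandit algorithms keep one Gram matrix per causal mechanism and regress each variable on its parents [7, 8]. We also keep one matrix per mechanism, but those regressions are unavailable because the variables are hidden. Our problem is closer to bandits with instrumental variables [9, 10], and we borrow two classical ideas from that area: averaging within groups [11] and testing structural residuals directly [12]. We also use the parallel sum of matrices [13], determinant doubling [14], and the idea of storing only points of high leverage, as in [15].

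The contributions are the following.

- **Confidence bounds without latent recovery.** A harmonic mean of Gram matrices, formed in the observed coordinates, gives valid confidence intervals for all $2^n$ interventions.
- **Regret of order $\sqrt T$.** The minimax bounds involve no separation constant, and they depend on the conditioning of the model only logarithmically.
- **Matching lower bounds.** In particular, we raise the worst-case lower bound $\Omega(p\sqrt T)$ of [1] by a factor of $n$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf v[i]$ for an entry of a vector, $[\mathbf A]_i$ for a row of a matrix, and $\mathbf A^\dagger$ for the pseudoinverse. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\mathbf v\|_{\mathbf A}^2=\mathbf v^\top\mathbf A\mathbf v$. A variable $\xi$ is $h$-sub-Gaussian if $\mathbb Ee^{t\xi}\le e^{h^2t^2/2}$ for all $t$. The symbols $O,\Omega$ hide absolute constants. A tilde also hides powers of the logarithm $\Lambda$ defined below.

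## 2 Reward-oriented CRL Framework

**Data-generating process.** We use the model of [1]. Under an intervention $\mathbf a\in\mathcal A=2^{[n]}$,
$$Z=\mathbf B_{\mathbf a}Z+\varepsilon,\qquad X=\mathbf GZ,\qquad U=\theta^\top Z+\varepsilon_U, \tag{1}$$
where $\mathbf G\in\mathbb R^{d\times n}$ has full column rank. The learner observes $(X,U)$. All weights, the map $\mathbf G$ and the noise laws are unknown. Given the past and the chosen intervention, each round is a fresh draw from (1).

**Interventions.** Let $a_i=\mathbb 1\{i\in\mathbf a\}$. Node $i$ has an observational mechanism $(i,0)$ and an interventional mechanism $(i,1)$. Row $i$ of $\mathbf B_{\mathbf a}$ is $[\mathbf B^{a_i}]_i$, and the law of $\varepsilon[i]$ depends only on $a_i$. We denote its mean by $\nu_{i,a_i}$. Hard interventions are the case $\mathbf B^1=0$.

Both $\mathbf B^0$ and $\mathbf B^1$ are supported on the edges of a directed acyclic graph (DAG) $\mathcal G$. Zero weights are allowed, so $\mathcal G$ may be any acyclic supergraph of the true graph. We treat the reward as node $n+1$, with the single mechanism $(n+1,0)$, and set $a_{n+1}=0$.

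**Regret.** Let $\mu_{\mathbf a}=\mathbb E_{\mathbf a}[U]$ and $\Delta_{\mathbf a}=\max_{\mathbf a'}\mu_{\mathbf a'}-\mu_{\mathbf a}$. The regret is $\mathcal R_T=\sum_{t\le T}\Delta_{\mathbf a_t}$. The largest gap is $\Delta_{\max}$, and the smallest positive gap is $\Delta_{\min}$.

**Assumptions.** We keep only the two boundedness assumptions of [1].

**Assumption 1** (Weights). *The entries of $\mathbf B^0$, $\mathbf B^1$ and $\theta$ lie in $[-1,1]$.*

**Assumption 2** (Noise). *Each $\varepsilon[i]$ lies in $[-1,1]$, and $\varepsilon_U$ is centered and $1$-sub-Gaussian.*

A model is *unconfounded* if the entries of $\varepsilon$ are independent, as in [1]. Otherwise their joint law is arbitrary. Let $h_{i,j}\le1$ be half the length of the smallest closed interval supporting the noise of mechanism $(i,j)$, and set $h_{n+1,0}=1$.

The learner is given a confidence level $\delta\in(0,1)$ and a crude scale bound
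$$\Gamma\ge\max\Big\{n+1,\ \|\mathbf G\|,\ \|\mathbf G^\dagger\|,\ \max_{\mathbf a}\|(\mathbf I-\mathbf B_{\mathbf a})^{-1}\|\Big\}.$$
It enters the regret only through $\Lambda=\log(\Gamma T/\delta)$. If no such bound is known, the choice $\Gamma=T$ is valid for all large $T$.

**Graph parameters.** The total effects of the noises on the reward are
$$\mathbf c_{\mathbf a}=\big(\theta^\top(\mathbf I-\mathbf B_{\mathbf a})^{-1},\,1\big)^\top\in\mathbb R^{n+1}.$$
Let $g_i$ count the directed paths of $\mathcal G$ that start at $i$, including the path of length zero, and set $g_{n+1}=1$. Define
$$p=\sum_{i=1}^{n+1}g_i,\qquad q=\Big(\sum_{i=1}^ng_i^2\Big)^{1/2}.$$
Expanding $(\mathbf I-\mathbf B_{\mathbf a})^{-1}$ over paths gives $|\mathbf c_{\mathbf a}[i]|\le g_i$, $\|(\mathbf I-\mathbf B_{\mathbf a})^{-1}\|\le p$ and $|\theta^\top Z|\le p$. We write $r\ge1$ for any almost sure bound on $|\theta^\top Z|$ that holds under all interventions.

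For unknown noise means, the parameter of [1] is $u=\sqrt n+\sum_iu_i$. Here $u_i=1$ at roots, and $u_i=\sqrt{|\mathsf{pa}(i)|}+\sum_{j\in\mathsf{pa}(i)}u_j$ elsewhere. Parents are taken in $\mathcal G$ for hard interventions and in its transitive closure for soft ones. By induction, $u_i$ is at least the number of paths ending at $i$. Hence $u$ is at least the path count $p$ of that graph.

## 3 Harmonic-mean UCB Algorithm

We call the algorithm HM-UCB. Appendix A gives its pseudocode.

### 3.1 Algorithmic Overview & Key Properties

Collect the feedback in $Y=(1,X,U)\in\mathbb R^{d+2}$. Let $\mathbf e_0$ and $\mathbf e_U$ be the first and last coordinate vectors. Each mechanism imposes one noisy linear constraint on $Y$, and the mean reward is determined by the active constraints.

**Lemma 1** (Residual decomposition). *There are vectors $\mathbf w_{i,j}$, one per mechanism, with $\|\mathbf w_{i,j}\|^2\le\Gamma^3$, such that the following holds for every $\mathbf a$. Under $\mathbf a$, each $\langle\mathbf w_{i,a_i},Y\rangle$ is centered and $h_{i,a_i}$-sub-Gaussian. Moreover,*
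$$\mathbf e_U-\mu_{\mathbf a}\mathbf e_0=\sum_{i=1}^{n+1}\mathbf c_{\mathbf a}[i]\,\mathbf w_{i,a_i}. \tag{2}$$

The vectors $\mathbf w_{i,j}$ need not be identifiable, and HM-UCB does not estimate them. It maintains Gram matrices $\mathbf V_{i,j}$ in whose norms they are short. Storing every sample would make $\|\mathbf w_{i,j}\|^2_{\mathbf V_{i,j}}$ grow linearly in time. A normalized sum $(Y_1+\dots+Y_m)/\sqrt m$ under a fixed intervention has the noise of one sample and the signal of $m$ samples. Each matrix will receive only $\tilde O(n)$ such sums.

**Inputs.** The algorithm takes a probability vector $\alpha$ on $[n+1]$ and a number $\sigma$. We call $(\alpha,\sigma)$ *admissible* if $\min_i\alpha_i\ge1/\Gamma$ and
$$\sum_{i=1}^{n+1}\frac{\mathbf c_{\mathbf a}[i]^2\,h_{i,a_i}^2}{\alpha_i}\le\sigma^2\qquad\text{for all }\mathbf a\in\mathcal A. \tag{3}$$
The term $i=n+1$ forces $\sigma\ge1$. Section 4 gives two explicit admissible choices. Set
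$$\iota=\log\frac{5(n+1)T^2}{\delta},\qquad K=(n+2)\log_2(\iota\Gamma^{12}T),\qquad\beta=\sqrt{1+2\iota K\sigma^2}.$$
Note that $\iota\ge\log(8T)\ge2$. Every $\mathbf V_{i,j}$ starts at $\lambda\mathbf I$, where $\lambda=\Gamma^{-7}$.

### 3.2 Inference & Decision Rules

Time is divided into episodes. The matrices and the intervention stay fixed within an episode.

**1 – UCB-based selection rule.** For each $\mathbf a$, define a harmonic mean, an effective sample size and a reward estimate:
$$\mathbf M_{\mathbf a}=\Big(\sum_{i=1}^{n+1}\alpha_i\mathbf V_{i,a_i}^{-1}\Big)^{-1},\qquad N_{\mathbf a}=\mathbf e_0^\top\mathbf M_{\mathbf a}\mathbf e_0,\qquad\hat\mu_{\mathbf a}=\frac{\mathbf e_0^\top\mathbf M_{\mathbf a}\mathbf e_U}{N_{\mathbf a}}. \tag{4}$$
The episode uses an intervention $\mathbf a$ that maximizes the upper confidence bound (UCB) $\hat\mu_{\mathbf a}+\beta/\sqrt{N_{\mathbf a}}$.

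**2 – Witness rule.** Let $Y_1,Y_2,\dots$ be the samples of the episode, and let $S_m=Y_1+\dots+Y_m$. At step $m$, inspect the vectors $Y_m$ and $S_m/\sqrt m$. The *witness* of node $i$ is the first inspected vector $\mathbf v$ with $\mathbf v^\top\mathbf V_{i,a_i}^{-1}\mathbf v>1$. Let $\mathcal T_m\subseteq[n+1]$ be the set of nodes that have a witness by step $m$, and write $\alpha(\mathcal T)=\sum_{i\in\mathcal T}\alpha_i$.

**3 – Stopping rule.** The episode ends at the first $m$ for which
$$\mathcal T_m\ne\emptyset\qquad\text{and}\qquad m\le\max\Big\{1,\ 9\iota\sqrt{N_{\mathbf a}},\ 18\iota^2N_{\mathbf a}\,\alpha(\mathcal T_m)\Big\}. \tag{5}$$
For each $i\in\mathcal T_m$ with witness $\mathbf v$, we then add $\mathbf v\mathbf v^\top$ to $\mathbf V_{i,a_i}$.

Thus an episode ends once it has found enough witnesses to pay for its length. The main step of the analysis, Lemma 4, shows that this happens with high probability.

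## 4 Regret Analysis for HM-UCB

Assumptions 1 and 2 are in force throughout.

**Theorem 1** (Regret upper bound). *Let $(\alpha,\sigma)$ be admissible. With probability at least $1-\delta$, HM-UCB uses at most $E=(2n+1)K+1$ episodes, and*
$$\mathcal R_T\le15\,\iota\beta\sqrt{KT}+E\,(18\iota\beta+\Delta_{\max})=O\big(n\sigma\sqrt T\Lambda^{5/2}+n^{5/2}\sigma\Lambda^3+n^2\Delta_{\max}\Lambda\big).$$
*The first term may be replaced by $216\iota^2\beta^2K/\Delta_{\min}=\tilde O(n^2\sigma^2/\Delta_{\min})$. The model may be confounded.*

**Corollary 1** (Unknown graph). *Suppose the model is unconfounded and $r$ is known. Take $\alpha$ uniform and $\sigma^2=(n+1)(r^2+1)$. With probability at least $1-\delta$,*
$$\mathcal R_T=\tilde O\big(n^{3/2}r\sqrt T\big).$$

The algorithm of [1] takes a bound on $\|Z\|$ as input, and multiplying that bound by $\sqrt n$ bounds $|\theta^\top Z|$. The gain in the graph parameter can be exponential. On a chain with soft interventions $u\ge2^n$, whereas $r=n(n+1)/2$ is always valid.

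**Corollary 2** (Known graph). *Suppose $\mathcal G$ is known and $\Gamma\ge p$. Take $\alpha_i=g_i/p$ and $\sigma=p$. With probability at least $1-\delta$, even under confounding,*
$$\mathcal R_T=\tilde O\big(np\sqrt T+n^{5/2}p\big).$$

To compare directly with [1, Theorem 3], assume as they do that the model is unconfounded and that intervening on a non-root node changes its row of weights. Their Theorem 2 gives instance-dependent constants $C,\epsilon_{\max}$ with the following property. After each of $\emptyset,\{1\},\dots,\{n\}$ is played $T_0=\lceil C^2\epsilon_{\max}^{-2}(d+\log(1/\delta))\rceil$ times, their suitably thresholded graph estimate is correct with probability at least $1-\delta$. It equals $\mathcal G$ under hard interventions and its transitive closure under soft ones.

**Corollary 3** (Setting of [1]). *Run this initial phase once, and then run HM-UCB on the estimated graph. With probability at least $1-2\delta$,*
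$$\mathcal R_T\le2p(n+1)T_0+\tilde O\big(nu\sqrt T+n^{5/2}u\big).$$

The first term does not grow with $T$, and the algorithm of [1] incurs it too. Corollary 3 is our only statement that relies on a result of [1].

The lower bounds below hold for every $d\ge n$.

**Theorem 2** (Graph-dependent lower bound). *Let $\mathcal G$ be any DAG on $n\ge2$ nodes, and let $T\ge p^2$. For every algorithm, even one that knows $\mathcal G$, the following models on $\mathcal G$ exist, both with $\Gamma=2p$ valid.*

*(i) An unconfounded model with $\mathbb E\mathcal R_T\ge nq\sqrt T/220$. Its noises have densities, and every intervention on a non-root node changes its row of weights.*

*(ii) A possibly confounded model with $\mathbb E\mathcal R_T\ge np\sqrt T/460$.*

**Theorem 3** (Range-dependent lower bound). *Let $n$ exceed an absolute constant, and let $1\le r\le2^{n/4}$ and $T\ge n^5$. For every algorithm there is an unconfounded model with $|\theta^\top Z|\le r$ and $\Gamma$ polynomial in $nr$ such that*
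$$\mathbb E\mathcal R_T=\Omega\Big(\frac{n^{3/2}r\sqrt T}{\log n\,\sqrt{\log T}}\Big).$$

**Remark 1** (Tightness). Theorem 3 matches Corollary 1. For $T\ge\max\{n^3,p^2\}$, Theorem 2(ii) matches Corollary 2 on every graph.

Without confounding, Corollary 2 is tight whenever $q=\Omega(p)$, and such graphs exist at every scale. Take a complete DAG on $j$ nodes, add $n-1-j$ isolated nodes, and add one root pointing to all of them. Then
$$p=2g_{\rm root}=2(2^j+n-1-j),\qquad q\ge p/2.$$
As $j$ goes from $0$ to $n-1$, $p$ goes from $2n$ to $2^n$ and at most doubles at each step. So for $2n\le P\le2^n$ and $T\ge\max\{n^3,P^2\}$, the minimax regret over known graphs with $p\le P$ is $\tilde\Theta(nP\sqrt T)$.

**Remark 2** (The $T^{2/3}$ lower bound). Theorem 4 of [1] concerns algorithms that work from estimated latent variables, with the estimation error chosen adversarially within a prescribed size. HM-UCB forms no such estimates, so that theorem does not apply to it.

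## 5 Conclusion

Linear reward-oriented CRL can be solved at the minimax rate without recovering the representation. Some questions remain open. For a fixed graph without confounding, our bounds differ by the factor $p/q\le\sqrt n+1$. We do not know whether $np\sqrt T$ is attainable when the graph is neither given nor identifiable; Corollary 1 with $r=p$ then gives $n^{3/2}p\sqrt T$. Finally, our lower bounds use soft interventions, so the hard case may admit smaller regret.

## References

[1] Z. Yan, E. Acartürk, A. Tajer. Reward-oriented causal representation learning. NeurIPS, 2025.

[2] C. Squires, A. Seigal, S. Bhate, C. Uhler. Linear causal disentanglement via interventions. ICML, 2023.

[3] B. Varıcı, E. Acartürk, K. Shanmugam, A. Kumar, A. Tajer. Score-based causal representation learning: Linear and general transformations. arXiv:2402.00849.

[4] E. Acartürk, B. Varıcı, K. Shanmugam, A. Tajer. Sample complexity of interventional causal representation learning. NeurIPS, 2024.

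[5] I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796.

[6] P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. Machine Learning, 2002.

[7] B. Varıcı, K. Shanmugam, P. Sattigeri, A. Tajer. Causal bandits for linear structural equation models. JMLR, 2023.

[8] Z. Yan, A. Tajer. Linear causal bandits: Unknown graph and soft interventions. arXiv:2411.02383.

[9] N. Kallus. Instrument-armed bandits. arXiv:1705.07377.

[10] R. Della Vecchia, D. Basu. Stochastic online instrumental variable regression: Regrets for endogeneity and bandit feedback. arXiv:2302.09357.

[11] A. Wald. The fitting of straight lines if both variables are subject to error. Ann. Math. Statist., 1940.

[12] T. W. Anderson, H. Rubin. Estimation of the parameters of a single equation in a complete system of stochastic equations. Ann. Math. Statist., 1949.

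[13] W. N. Anderson, R. J. Duffin. Series and parallel addition of matrices. J. Math. Anal. Appl., 1969.

[14] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[15] D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Efficient local planning with linear function approximation. ALT, 2022.

[16] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probab. Theory Related Fields, 1999.

[17] T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Ann. Statist., 2011.

[18] Optimal-value estimation in linear bandits: Geometry, randomization, and adaptivity. arXiv:2612.11476.

# Supplementary Materials

## A Pseudocode

**Algorithm 1** HM-UCB (halted after $T$ rounds)

1. Set $\mathbf V_{i,j}=\lambda\mathbf I$ for all $2n+1$ mechanisms.
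2. Choose $\mathbf a$ maximizing $\hat\mu_{\mathbf a}+\beta/\sqrt{N_{\mathbf a}}$, computed from (4).
3. Play $\mathbf a$ repeatedly, recording each node's witness, until (5) holds.
4. For each node $i$ with a witness $\mathbf v$, add $\mathbf v\mathbf v^\top$ to $\mathbf V_{i,a_i}$.
5. Clear the witnesses and return to step 2.

## B Computational Complexity

A round costs $O(nd^2)$ arithmetic operations, and one UCB costs $O(nd^2+d^3)$. As in [1], selection requires a maximization over $2^n$ interventions, for which we claim no efficient method. On the event of Theorem 1, it is performed only $\tilde O(n^2)$ times.

## C Proof of Regret Upper Bound (Theorem 1)

We prove the decomposition, derive confidence intervals, show that episodes end, and then sum the regret. For the analysis, give each episode an infinite sequence of samples that is i.i.d. conditionally on the earlier history. The algorithm reads a prefix of this sequence.

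### C.1 Decomposition of the Reward (Lemma 1)

For $y=(y_0,x,y_U)$ and $i\in[n]$, define
$$\langle\mathbf w_{i,j},y\rangle=[\mathbf I-\mathbf B^j]_i\,\mathbf G^\dagger x-\nu_{i,j}\,y_0,\qquad\langle\mathbf w_{n+1,0},y\rangle=y_U-\theta^\top\mathbf G^\dagger x.$$
Each vector has squared norm at most $1+n\Gamma^2\le\Gamma^3$.

Since $\mathbf G^\dagger X=Z$, under $\mathbf a$ we have $\langle\mathbf w_{i,a_i},Y\rangle=\varepsilon[i]-\nu_{i,a_i}$ and $\langle\mathbf w_{n+1,0},Y\rangle=\varepsilon_U$. Hoeffding's lemma and Assumption 2 give the sub-Gaussian claim.

With $\nu_{\mathbf a}=(\nu_{i,a_i})_{i\le n}$,
$$\sum_{i=1}^n\mathbf c_{\mathbf a}[i]\langle\mathbf w_{i,a_i},y\rangle=\theta^\top(\mathbf I-\mathbf B_{\mathbf a})^{-1}\big((\mathbf I-\mathbf B_{\mathbf a})\mathbf G^\dagger x-\nu_{\mathbf a}y_0\big)=\theta^\top\mathbf G^\dagger x-\mu_{\mathbf a}y_0.$$
Adding the term $i=n+1$ gives $y_U-\mu_{\mathbf a}y_0$, which is (2). ∎

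### C.2 Confidence Intervals

Let $\mathcal E_1$ be the event that in every episode, with $\mathbf a$ its intervention,
$$|\langle\mathbf w_{i,a_i},\mathbf v\rangle|\le h_{i,a_i}\sqrt{2\iota}\quad\text{for all }i\in[n+1],\ m\le T,\ \mathbf v\in\{Y_m,S_m/\sqrt m\}. \tag{6}$$
There are at most $T$ episodes, so Lemma 1 and a union bound give $\mathbb P(\mathcal E_1^c)\le4(n+1)T^2e^{-\iota}$. Because (6) covers every inspected vector, it covers the adaptively chosen witnesses.

**Lemma 2** (Few witnesses). *On $\mathcal E_1$, each $\mathbf V_{i,j}$ is updated at most $K$ times.*

*Proof.* We have $\|Z\|^2\le n\Gamma^2\le\Gamma^3$, so $\|X\|^2\le\Gamma^5$ and $(\theta^\top Z)^2\le\Gamma^4$. By (6), $\varepsilon_U^2\le2\iota$. Therefore
$$\|Y\|^2\le1+\Gamma^5+2\Gamma^4+4\iota\le2\iota\Gamma^5.$$
An episode of length $m$ gives a matrix at most one witness, of squared norm at most $2\iota\Gamma^5m$. Hence $\mathbf V_{i,j}-\lambda\mathbf I$ has trace at most $2\iota\Gamma^5T$. Its rank is at most $n+2$, since $X$ lies in the column space of $\mathbf G$. By the AM–GM inequality,
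$$\det(\mathbf V_{i,j}/\lambda)\le\Big(1+\frac{2\iota\Gamma^{12}T}{n+2}\Big)^{n+2}\le(\iota\Gamma^{12}T)^{n+2}=2^K.$$
This determinant starts at $1$, and each update multiplies it by $1+\mathbf v^\top\mathbf V_{i,j}^{-1}\mathbf v>2$. ∎

**Lemma 3** (Confidence intervals). *We always have $N_{\mathbf a}\le2T$. On $\mathcal E_1$, in every episode and for every $\mathbf a\in\mathcal A$,*
$$|\hat\mu_{\mathbf a}-\mu_{\mathbf a}|\le\beta/\sqrt{N_{\mathbf a}}.$$

*Proof.* Write $\mathbf M=\mathbf M_{\mathbf a}$ and $\mathbf V_i=\mathbf V_{i,a_i}$. For any decomposition $\mathbf z=\sum_i\mathbf z_i$, we have the parallel-sum inequality
$$\|\mathbf z\|_{\mathbf M}^2\le\sum_i\|\mathbf z_i\|_{\mathbf V_i}^2/\alpha_i. \tag{7}$$
To see this, put $y=\mathbf M\mathbf z$. Cauchy–Schwarz gives
$$\|\mathbf z\|_{\mathbf M}^2=\sum_i\langle\mathbf z_i,y\rangle\le\Big(\sum_i\|\mathbf z_i\|^2_{\mathbf V_i}/\alpha_i\Big)^{1/2}\Big(\sum_i\alpha_i\|y\|^2_{\mathbf V_i^{-1}}\Big)^{1/2},$$
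and the last factor equals $\|y\|_{\mathbf M^{-1}}=\|\mathbf z\|_{\mathbf M}$.

The squared first coordinate of a witness is at most the length of its episode. Taking $\mathbf z_i=\alpha_i\mathbf e_0$ in (7) thus gives $N_{\mathbf a}\le\lambda+T\le2T$.

On $\mathcal E_1$, Lemma 2 and (6) give $\|\mathbf w_{i,a_i}\|_{\mathbf V_i}^2\le\lambda\Gamma^3+2\iota Kh_{i,a_i}^2$. Also $\sum_i\mathbf c_{\mathbf a}[i]^2/\alpha_i\le\Gamma(1+n\Gamma^2)\le\Gamma^4$. Applying (7) to (2) and using (3),
$$\|\mathbf e_U-\mu_{\mathbf a}\mathbf e_0\|_{\mathbf M}^2\le\lambda\Gamma^7+2\iota K\sigma^2=\beta^2.$$
Finally, $N_{\mathbf a}|\hat\mu_{\mathbf a}-\mu_{\mathbf a}|=|\mathbf e_0^\top\mathbf M(\mathbf e_U-\mu_{\mathbf a}\mathbf e_0)|\le\sqrt{N_{\mathbf a}}\,\beta$. ∎

### C.3 Termination of Episodes

**Lemma 4** (Termination). *Condition on the history before an episode. With probability at least $1-(n+1)e^{-\iota}$, its infinite sample sequence satisfies (5) for some finite $m$.*

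*Proof.* Let $\mathbf a$ be the chosen intervention. Write $N=N_{\mathbf a}$, $\mathbf V_i=\mathbf V_{i,a_i}$ and $\|y\|_i=\|y\|_{\mathbf V_i^{-1}}$. By Cauchy–Schwarz, every $y$ satisfies
$$\langle\mathbf e_0,y\rangle^2\le N\sum_i\alpha_i\|y\|_i^2. \tag{8}$$
If $N<1$, then (8) with $y=Y_1$ shows that $\mathcal T_1\neq\emptyset$, so (5) holds at $m=1$.

Now assume $N\ge1$, and define
$$\mathcal K=\{y:\max_i\|y\|_i\le1\},\qquad\gamma=\mathbb P_{\mathbf a}(Y\notin\mathcal K).$$

**Case 1: $\gamma\ge1/(8\sqrt N)$.** Let $m=\lceil8\iota\sqrt N\rceil\le9\iota\sqrt N$. Except with probability $(1-\gamma)^m\le e^{-\iota}$, one of the first $m$ samples lies outside $\mathcal K$. Then $\mathcal T_m\ne\emptyset$ and (5) holds.

**Case 2: $\gamma<1/(8\sqrt N)$.** Define the truncated mean $y=\mathbb E_{\mathbf a}[Y\mathbb 1\{Y\in\mathcal K\}]$, and let $\omega_i=\|y\|_i\le1$. Since $\langle\mathbf e_0,y\rangle=1-\gamma\ge7/8$, (8) gives
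$$\sum_i\alpha_i\omega_i^2>\frac{3}{4N}. \tag{9}$$

Let $F(s)=\alpha(\{i:\omega_i^2\ge s\})$. We claim that some $s\in[1/(4N),1]$ satisfies
$$sF(s)\ge\frac1{2\iota N}. \tag{10}$$
Otherwise, using $\log(4N)\le\log(8T)\le\iota$, we would have
$$\sum_i\alpha_i\omega_i^2=\int_0^1F(s)\,ds\le\frac1{4N}+\frac{\log(4N)}{2\iota N}\le\frac3{4N},$$
contrary to (9). Fix such an $s$ and set $m=\lceil8\iota/s\rceil$. By (10),
$$m\le9\iota/s\le18\iota^2NF(s). \tag{11}$$

Consider a node $i$ with $\omega_i^2\ge s$. Then $\omega_i\ge1/(2\sqrt N)>4\gamma$ and $m\omega_i^2\ge8\iota\ge16$. Define
$$f(\mathbf v)=y^\top\mathbf V_i^{-1}\mathbf v/\omega_i,\qquad\bar f(\mathbf v)=f(\mathbf v)\,\mathbb 1\{\|\mathbf v\|_i\le1\}.$$
We have $|f(\mathbf v)|\le\|\mathbf v\|_i$, so $|\bar f|\le1$. As $f$ is linear and $\bar f=f$ on $\mathcal K$,
$$\mathbb E_{\mathbf a}\bar f(Y)\ge f(y)-\gamma=\omega_i-\gamma\ge3\omega_i/4.$$
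If $i\notin\mathcal T_m$, then $\|Y_l\|_i\le1$ for all $l\le m$, and $\|S_m\|_i\le\sqrt m$. Consequently,
$$\sum_{l=1}^m\bar f(Y_l)=f(S_m)\le\sqrt m\le m\omega_i/4.$$
By Hoeffding's inequality, this has probability at most $e^{-m\omega_i^2/8}\le e^{-\iota}$.

A union bound over these nodes gives $\alpha(\mathcal T_m)\ge F(s)>0$ with probability at least $1-(n+1)e^{-\iota}$. Together with (11), this is (5). ∎

### C.4 Regret Bound

Let $\mathcal E_2$ be the event that the conclusion of Lemma 4 holds in every episode. Then
$$\mathbb P(\mathcal E_1\cap\mathcal E_2)\ge1-5(n+1)T^2e^{-\iota}=1-\delta,$$
and we work on this event. Each completed episode updates some matrix. By Lemma 2, there are at most $E$ episodes.

Let episode $e$ have length $m_e$, effective sample size $N_e$ and gap $\Delta_e$. If it is completed, put $A_e=\alpha(\mathcal T_{m_e})$. If the horizon cuts it short, put $A_e=1$. In that case $\mathcal E_2$ ensures that (5) would have held at a later step. Every episode therefore satisfies
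$$m_e\le\max\{1,\ 9\iota\sqrt{N_e},\ 18\iota^2N_eA_e\}.$$

Each node has at most two mechanisms, so Lemma 2 gives $\sum_eA_e\le2K+1\le3K$. Lemma 3 and the selection rule give $\Delta_e\le2\beta/\sqrt{N_e}$. Each episode is thus of one of three types.

- If $m_e=1$, its regret is at most $\Delta_{\max}$.
- If $m_e\le9\iota\sqrt{N_e}$, its regret is at most $18\iota\beta$.
- Otherwise, $m_e\Delta_e^2\le72\iota^2\beta^2A_e$.

The first two types contribute at most $E(18\iota\beta+\Delta_{\max})$. Over the third type, $\sum_em_e\Delta_e^2\le216\iota^2\beta^2K$. By Cauchy–Schwarz, this type contributes at most $15\iota\beta\sqrt{KT}$. It also contributes at most $216\iota^2\beta^2K/\Delta_{\min}$.

Substituting $\iota=O(\Lambda)$, $K=O(n\Lambda)$ and $\beta=O(\sigma\sqrt n\Lambda)$ completes the proof. ∎

### C.5 Proofs of the Corollaries

**Corollary 1.** By independence, the smallest interval supporting $\theta^\top Z=\sum_{i\le n}\mathbf c_{\mathbf a}[i]\varepsilon[i]$ has length $2\sum_{i\le n}|\mathbf c_{\mathbf a}[i]|h_{i,a_i}$. This length is at most $2r$. Hence $\sum_{i\le n}\mathbf c_{\mathbf a}[i]^2h_{i,a_i}^2\le r^2$, and (3) holds.

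Since $\Delta_{\max}\le2r$, Theorem 1 gives $\tilde O(n^{3/2}r\sqrt T+n^3r)$. The first term dominates when $T\ge n^3$. When $T<n^3$, we have $\mathcal R_T\le2rT\le2n^{3/2}r\sqrt T$. ∎

**Corollary 2.** The left side of (3) is at most $\sum_ig_i^2\,p/g_i=p^2$. Also $\alpha_i\ge1/p$ and $\Delta_{\max}\le2p$. Apply Theorem 1. ∎

**Corollary 3.** Each round of the initial phase costs at most $2p$. When the graph estimate is correct, it is an acyclic supergraph of $\mathcal G$ whose path count is at most $u$. Enlarge $\Gamma$ to this path count if needed, and apply Corollary 2 to the remaining rounds. ∎

## D Proofs of Lower Bounds

### D.1 Graph-dependent Lower Bound (Theorem 2)

We choose $\mathbf G$ so that the effects of half of the nodes are hidden in the noise of the other half, and then apply Assouad's method.

**Construction.** Give every edge weight $1$ under both mechanisms. Take $\theta=\mathbf 1$ and an independent standard Gaussian $\varepsilon_U$. Then $\theta^\top Z=\sum_{i\le n}g_i\varepsilon[i]$. Let $\mathcal L$ contain $\lfloor n/2\rfloor$ nodes with the smallest $g_i$, and let $\mathcal H=[n]\setminus\mathcal L$. Write $\mathbf g_{\mathcal L}$ and $\mathbf g_{\mathcal H}$ for the corresponding vectors of path counts.

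Let $\eta$ have independent coordinates with density $\cos^2(\pi x/2)$ on $[-1,1]$. Under every intervention, set $\varepsilon_{\mathcal H}=\mathbf F\eta$. In part (i), $\mathbf F$ is the identity. In part (ii), $\mathbf F$ is the all-ones column and $\eta$ is a scalar. Put
$$\mathbf v=\mathbf F^\top\mathbf g_{\mathcal H},\qquad\varrho=\|\mathbf v\|\le p,\qquad\Delta=\frac{\varrho}{2\pi\sqrt T}\le1.$$
Then $\varrho\ge q/\sqrt2$ in (i), and $\varrho\ge(p-1)/2\ge p/3$ in (ii).

The instances are indexed by $\xi\in\{\pm1\}^{\mathcal L}$. For $i\in\mathcal L$, let $\varepsilon[i]=\xi_i\zeta_i\Delta/g_i$. The $\zeta_i$ are independent of each other and of $\eta$. They are uniform on $[-1,1]$ if $i\notin\mathbf a$, and uniform on $[0,1]$ if $i\in\mathbf a$. Thus
$$\mu_{\mathbf a}=\frac\Delta2\sum_{i\in\mathbf a\cap\mathcal L}\xi_i. \tag{12}$$

Define the observation, padded with zeros to dimension $d$, by
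$$X[i]=\xi_i\varepsilon[i]\quad(i\in\mathcal L),\qquad X_{\mathcal H}=\varepsilon_{\mathcal H}+\mathbf F\mathbf v\,\mathbf g_{\mathcal L}^\top\varepsilon_{\mathcal L}/\varrho^2.$$
This map from $\varepsilon$ to $X$ is block triangular with orthogonal diagonal blocks. Its off-diagonal block has norm $\|\mathbf g_{\mathcal L}\|/\varrho$ in (i) and $\sqrt{|\mathcal H|}\,\|\mathbf g_{\mathcal L}\|/\varrho$ in (ii). Both are at most $1$ by the choice of $\mathcal L$, so the map and its inverse have norm at most $2$. Composing it with $\varepsilon=(\mathbf I-\mathbf B^0)Z$ defines $\mathbf G$, and $\Gamma=2p$ is valid.

**Indistinguishability.** By construction,
$$X[i]=\zeta_i\Delta/g_i\ \ (i\in\mathcal L),\qquad X_{\mathcal H}=\mathbf F\big(\eta+\mathbf v\,\Delta\,\xi^\top\zeta/\varrho^2\big),\qquad U=\mathbf g_{\mathcal H}^\top X_{\mathcal H}+\varepsilon_U.$$
Given $\zeta$, flipping one $\xi_i$ affects the feedback only by translating $\eta$ by a vector $\mathbf t$ with $\|\mathbf t\|\le2\Delta/\varrho$.

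Let $\psi$ be the square root of the density of $\eta$. It is Lipschitz, and its partial derivatives are orthogonal in $L^2$, each with squared norm $\pi^2/4$. Therefore
$$\int\big(\psi(x-\mathbf t)-\psi(x)\big)^2dx\le\int\langle\mathbf t,\nabla\psi\rangle^2dx=\frac{\pi^2}4\|\mathbf t\|^2\le\frac1{4T}.$$
So under every intervention, the Hellinger affinity between the two one-round laws is at least $1-1/(8T)$. Conditioning round by round, the affinity between the two laws of the whole history is at least $(1-1/(8T))^T\ge7/8$. Their total variation distance is at most $\sqrt{1-(7/8)^2}<1/2$.

**Regret.** Draw $\xi$ uniformly. In each round, the decision on each $i\in\mathcal L$ is wrong with probability at least $1/4$. By (12), a wrong decision costs $\Delta/2$. Since $|\mathcal L|\ge n/3$, some instance has
$$\mathbb E\mathcal R_T\ge\frac{|\mathcal L|T\Delta}8\ge\frac{n\varrho\sqrt T}{48\pi}.$$
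This strictly exceeds the claimed bound in both parts.

For the last claim of (i), replace $\mathbf B^1$ by $(1-\kappa)\mathbf B^0$, keeping $\mathbf G$ fixed. The vector $(\varepsilon,\varepsilon_U)$ has a density. Hence, as $\kappa\to0$, each one-round law converges in total variation and each gap converges. The expected regret of the fixed algorithm also converges, so the bound persists for some $\kappa>0$. ∎

### D.2 Range-dependent Lower Bound (Theorem 3)

We embed $k=\lfloor n/3\rfloor$ linear bandits of dimension $k$, and make it costly to use more than one at a time. Comparing their optimal values amounts to comparing $\ell_1$ norms. For this we use moment-matching priors [16, 17], which [18] applies to optimal-value estimation in linear bandits.

**Construction.** Let $\mathbf G$ be the identity padded with zeros, and let $\varepsilon_U=0$. There are $k$ root nodes with values $\mathbf x\in\{\pm1\}^k$. A root equals $+1$ exactly when it is intervened on.

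There are also $k$ chain nodes. With $C_0=0$, they satisfy
$$C_i=\begin{cases}C_{i-1}&\text{without intervention},\\ -\tfrac12C_{i-1}+\tfrac14+\mathbf b_i^\top\mathbf x+\eta_i&\text{under intervention}.\end{cases}$$
Here $\|\mathbf b_i\|_1\le1/128$. The $\eta_i$ are independent $\mathcal N(0,\tau^2)$ variables conditioned on $|\eta_i|\le1/8$, where $\tau^2=1/(128\log(64kT))$. By induction, $|C_i|\le1$.

Add $J=\lceil\log_2r\rceil+1\le k$ nodes satisfying $D_l=C_k+\sum_{l'<l}D_{l'}=2^{l-1}C_k$ under both mechanisms. Any remaining nodes are zero. Let $\theta$ put weight $r2^{1-J}\le1$ on $D_J$ and zero elsewhere, so that $\theta^\top Z=rC_k$. The path count is polynomial in $nr$, and $\Gamma=p$ is valid. From now on we measure rewards in units of $r$.

If $C_i$ is the only chain node intervened on, the mean reward is $\frac14+\mathbf b_i^\top\mathbf x$. If the number of such nodes is $v\ne1$, the mean reward is at most
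$$\tfrac16\big(1-(-\tfrac12)^v\big)+\tfrac1{64}\le\tfrac{13}{64}.$$
So the optimal mean is $\frac14+\max_i\|\mathbf b_i\|_1$, and every round with $v\ne1$ costs at least $1/32$.

**Priors.** Let $\ell$ be the least even integer with $2^\ell\ge16k$. Let $W$ be the sum of $\ell$ uniform signs. Conditioning on their product being $+1$ or $-1$ gives two laws $Q_0,Q_1$, labeled so that $\mathbb E|W|$ is larger under $Q_1$. The difference between the two means is
$$\rho=2^{1-\ell}\Big|\sum_{x=0}^\ell(-1)^x\binom\ell x|\ell-2x|\Big|=2^{3-\ell}\binom{\ell-2}{\ell/2-1}\ge\ell^{-1/2}.$$
The second equality holds because the centered second difference of $|\ell-2x|$ equals $4$ at $x=\ell/2$ and vanishes elsewhere.

Set $N=\lceil8T/k\rceil$ and $\epsilon=\tau/(2\sqrt{N\ell})$. Under $\mathbb P_0$, all entries of all the $\mathbf b_i$ are independent copies of $\epsilon W$ with $W\sim Q_0$. Under $\mathbb P_i$, the entries of $\mathbf b_i$ use $Q_1$ instead. Since $T\ge n^5$, we have $\|\mathbf b_i\|_1\le k\ell\epsilon\le\sqrt\ell/n\le1/128$ for large $n$.

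**An under-sampled node.** Suppose that under $\mathbb P_0$ the expected number of rounds with $v\ne1$ is at least $T/k$. Then the expected regret is at least $T/(32k)\ge n^{3/2}\sqrt T/32$, and we are done.

Otherwise, let $N_i$ count the rounds in which $C_i$ is intervened on. Then $\sum_i\mathbb E_0N_i\le2T$. By Markov's inequality, some $i$ has $\mathbb P_0(N_i\le N)\ge3/4$. We show that
$$\mathbb P_i(N_i\le N)\ge5/8. \tag{13}$$

First remove the conditioning from the Gaussian noises. There are at most $kT$ of them, and each exceeds $1/8$ in absolute value with probability at most $1/(32kT)$. Under either prior, this changes the probability of any event by at most $1/32$.

Next switch the entries of $\mathbf b_i$ from $Q_0$ to $Q_1$ one at a time. To compare two consecutive priors, condition on all entries except the one being switched, $b=\mathbf b_i[j]$. It enters a round only through $b\,\mathbf x[j]+\eta_i$, and only when $C_i$ is intervened on. By symmetry of the noise, its $l$-th occurrence can be generated as $\mathbf x[j](b+\eta_l')$, with $\eta'_l$ i.i.d. $\mathcal N(0,\tau^2)$.

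The event $\{N_i\le N\}$ is then a function of $(b+\eta_l')_{l\le N}$ and independent randomness. The average of these $N$ variables is sufficient for $b$. It is distributed as a sum of $\ell$ terms, each equal to $\epsilon$ times one of the signs plus an independent $\mathcal N(0,\tau^2/(N\ell))$ variable.

Let $\phi_\pm$ be the density of $\mathcal N(\pm\epsilon,\tau^2/(N\ell))$. Under the two priors, the joint densities of the $\ell$ terms are
$$\Big(\frac{\phi_++\phi_-}2\Big)^{\otimes\ell}\pm\Big(\frac{\phi_+-\phi_-}2\Big)^{\otimes\ell}.$$
Their total variation distance is
$$\mathrm{TV}(\phi_+,\phi_-)^\ell\le\big(\epsilon\sqrt{N\ell}/\tau\big)^\ell=2^{-\ell}\le\frac1{16k}.$$
Summing over the $k$ switches gives $\mathbb P_i(N_i\le N)\ge\frac34-\frac2{32}-\frac1{16}$, which is (13).

**Regret.** Under $\mathbb P_i$, Hoeffding's inequality shows that every $\|\mathbf b_{i'}\|_1$ is within $k\epsilon\rho/4$ of its mean, except with probability $2ke^{-k/(8\ell^3)}$. This is at most $1/8$ for large $n$. On that event, $\|\mathbf b_i\|_1$ exceeds all the other norms by at least $\Delta=k\epsilon\rho/2$, and $\Delta\le1/128$. Every round in which $C_i$ is not intervened on then costs at least $\Delta$.

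By (13), this event and $\{N_i\le N\}$ occur together with probability at least $1/2$. Since $N\le T/2$ for large $n$,
$$\mathbb E_i\mathcal R_T\ge\frac{T\Delta}4\ge\frac{k\tau T}{16\,\ell\sqrt N}=\Omega\Big(\frac{n^{3/2}\sqrt T}{\log n\,\sqrt{\log T}}\Big).$$
Some instance in the support of $\mathbb P_i$ attains this bound. Restoring the factor $r$ proves the theorem. ∎
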